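\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Fast QR iterations for unitary plus low rank\\ Hessenberg matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bevilacqua, Del Corso and Gemignani showed that an unreduced $n\times n$ Hessenberg matrix
which is unitary plus rank $k$ can be embedded in a product $LFR$ of three structured factors,
on which a shifted QR step takes $O(nk)$ operations and is backward stable. We give a short,
elementary proof. The matrix solves a triangular system formed from submatrices of the factors,
and the inverse of the coefficient matrix has an explicit Gram matrix. These two identities yield
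the Hessenberg shape of the product, the properness of $L$ and, for nonsingular matrices, the
properness of $R$ and the deflation criterion. No theory of rank structures is needed.
For the matrix defined by the computed factors, with the low rank part updated explicitly, the
relative backward error of a step is $O(nk\eps)$, where $\eps$ is the unit roundoff.
\end{abstract}

\section{Introduction}

A QR step on a unitary Hessenberg matrix can be performed in linear time \cite{Gragg}.
Polynomial root-finding has led to a long effort to retain this speed under low rank corrections.
Fast methods for corrections of rank one were given in \cite{BEGG,CGXZ}. Aurentz, Mach, Vandebril
and Watkins \cite{AMVW} bordered the companion matrix and stored it as a product of rotations.
The error analysis of their method was corrected and sharpened in \cite{AMRVW2}, and the method
was extended to block companion pencils in \cite{AMRVW}.

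Bevilacqua, Del Corso and Gemignani \cite{BDG} treated a general Hessenberg matrix $A=U+XY^H$,
with $U$ unitary and $X,Y\in\mathbb C^{n\times k}$. They embed $A$ in a matrix $\hat A=LFR$, where
$L^H$ and $R$ are unitary with $k$ subdiagonals and $F$ is a unitary Hessenberg matrix modified in
its first $k$ rows. Their structure theory uses the nullity theorem, the identity for complementary
minors of a unitary matrix, several rank counts, and the existence of generators for quasiseparable
matrices. The sequel \cite[Theorem 11]{BDG2} proves the Hessenberg shape of $LFR$ by the same route.

In this paper we dispense with all these tools. Let $S$ and $C$ be the lower left $n\times n$
blocks of $L^H$ and $R$, which are upper triangular, and let $\hat Q$ be the trailing $n\times n$
block of $F$. Then
\begin{equation}\label{eq:two}
SA=\hat QC,\qquad S^{-1}S^{-H}=I_n+X_1X_1^H
\end{equation}
for an explicit $n\times k$ matrix $X_1$. Each identity takes two lines to prove, and together
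they contain the structure theory. A single elimination lemma then provides the factors $\hat Q$ and $R$
and the elementary operations of the algorithm, so that one perturbation bound covers the
stability of both.

For $n\ge2$, $1\le k\le n$ and $A$ upper Hessenberg, we prove the main results of \cite{BDG}
in the following form.
\begin{enumerate}
\item $\hat A$ has a normalized $LFR$ form (Definition~\ref{def:lfr}), and every normalized form
defines a Hessenberg matrix. The factor $L$ is always proper, and $R$ is proper exactly when $A$ is
nonsingular. These facts persist under QR steps
(Theorems~\ref{th:structure} and~\ref{th:exist}, Corollary~\ref{cor:inv}).
\item If $A$ is unreduced, a shifted QR step can be performed on the factors in $O(nk)$ operations
(Theorem~\ref{th:step}).
\item If $A$ is nonsingular, a subdiagonal entry of the iterates tends to zero if and only if the
corresponding entry of $\hat Q$ does (Corollary~\ref{cor:defl}).
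\item In the standard floating point model, with $nk\eps$ small and the low rank part stored
explicitly, the matrix defined by the computed factors has backward error $O(nk\eps)\|\hat A\|$.
This holds for each step and, apart from errors in the input, for the initial factorization
(Theorems~\ref{th:init} and~\ref{th:back}).
\end{enumerate}

The embedding, the factorization and the algorithm are those of \cite{BDG}; only the proof is
new. The first identity in \eqref{eq:two} appears there as an auxiliary step in computing ranks
and a determinant. For $k=1$, the idea of deducing the shape of the product by comparing triangular
blocks is in \cite[Section 4]{AMVW}. Our argument carries that idea to every $k$, with the second
identity supplying the invertibility of $S$ and all the bounds.

Section~\ref{sec:pre} contains three elementary lemmas. Section~\ref{sec:rep} treats the
representation, Section~\ref{sec:alg} the algorithm and Section~\ref{sec:err} the rounding errors.
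Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$, $1\le k\le n$ and $N=n+k$. We write $\|\cdot\|$ for the spectral norm and
$\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}
A square matrix $M$ is \emph{$p$-upper Hessenberg} if $m_{ij}=0$ for $i>j+p$, and it is
\emph{proper} if, in addition, no entry $m_{j+p,j}$ vanishes. It is (proper) \emph{$p$-lower
Hessenberg} if $M^H$ is (proper) $p$-upper Hessenberg. We omit $p$ when $p=1$. The \emph{corner}
of an $N\times N$ matrix $M$ is the $n\times n$ block $M(k+1:N,1:n)$.
\end{definition}

Thus $M$ is $k$-upper Hessenberg exactly when its corner is upper triangular, and it is then proper
exactly when the corner is nonsingular. The product of a $p$-upper and a $q$-upper Hessenberg
matrix is $(p+q)$-upper Hessenberg.

A \emph{core} $G_i$ of index $i$ is a unitary matrix that differs from the identity only in the
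block $(i:i+1,i:i+1)$. Cores whose indices differ by at least two commute. A \emph{chain} of order
$m$ is a product $H_j=G_jG_{j+1}\cdots G_{m-1}$. It is upper Hessenberg and fixes
$e_1,\dots,e_{j-1}$. The letters $G$ and $H$ are generic: two occurrences need not denote the same
matrix. The first two lemmas are standard in core chasing.

\begin{lemma}\label{lem:elim}
A unitary $p$-upper Hessenberg matrix $M$ of order $m>p\ge1$ can be factored as $H_p\cdots H_1$
in $O(m^2p)$ operations.
\end{lemma}
\begin{proof}
Given a $j$-upper Hessenberg matrix, annihilate the entry $(i+1,i+1-j)$ by a core $G_i^H$ applied
from the left, for $i=j,\dots,m-1$ in turn. At that moment rows $i$ and $i+1$ vanish to the left of
this entry, so no zero is lost and the result is $(j-1)$-upper Hessenberg. The sweeps $j=p,\dots,1$
give $M=H_p\cdots H_1\Theta$ with $\Theta$ upper triangular. We choose the phases of the cores in the
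last sweep to make the diagonal of $\Theta$ nonnegative. As $\Theta$ is unitary, $\Theta=I$.
\end{proof}

For $m=2$ the lemma merges two cores of equal index, which is called a \emph{fusion}. For $m=3$ and
$p=2$ it rewrites $G_1G_2G_1$ as $G_2G_1G_2$, which is called a \emph{turnover}. Reversing the order
of rows and columns gives the opposite turnover.

\begin{lemma}\label{lem:pass}
For chains of order $N$ and $j\le i\le N-2$, one turnover rewrites $H_jG_i$ as $G_{i+1}H_j$, or
conversely. For $1\le i\le n-1$, $k$ turnovers rewrite $(H_k\cdots H_1)G_i$ as
$G_{i+k}(H_k\cdots H_1)$, or conversely.
\end{lemma}
\begin{proof}
Move $G_i$ to the left of $G_{i+2}\cdots G_{N-1}$, turn over $G_iG_{i+1}G_i$, and move the leftmost
new core to the left of $G_j\cdots G_{i-1}$. These moves can be reversed. In the second statement
the core crosses $H_j$ between the indices $i+j-1$ and $i+j$, and $j\le i+j-1\le N-2$.
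\end{proof}

\begin{lemma}\label{lem:gram}
Let $X_1\in\mathbb C^{n\times k}$, let $L$ be unitary, and suppose that
\begin{equation}\label{eq:LX}
L^H\begin{bmatrix}X_1\\-I_k\end{bmatrix}=\begin{bmatrix}T_k\\0\end{bmatrix},
\qquad T_k\in\mathbb C^{k\times k}.
\end{equation}
Then the corner $S$ of $L^H$ is nonsingular, and
$|\det S|^{-1}=|\det T_k|\ge\|T_k\|=\|S^{-1}\|$.
\end{lemma}
\begin{proof}
By \eqref{eq:LX}, the last $n$ rows of $L^H$ are $S\,[\,I_n\;\;X_1\,]$. They are orthonormal, so
$S(I_n+X_1X_1^H)S^H=I_n$. Hence $S$ is nonsingular, and
\[
S^{-1}S^{-H}=I_n+X_1X_1^H,\qquad T_k^HT_k=I_k+X_1^HX_1 .
\]
These two matrices have the same eigenvalues, apart from $n-k$ ones, and all of them are at
least~$1$.
\end{proof}

\section{Representation}\label{sec:rep}

Let $A=U+XY^H\in\mathbb C^{n\times n}$ with $U$ unitary. A thin QR factorization of $Y$, whose
triangular factor is absorbed in $X$, allows us to assume $Y^HY=I_k$. Following \cite{BDG}, and
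using a reflection as in \cite{BDG2}, put
\begin{equation}\label{eq:data}
J=\begin{bmatrix}Y\\-I_k\end{bmatrix},\quad
\hat U=(U\oplus I_k)(I_N-JJ^H),\quad
\hat X=\begin{bmatrix}X+UY\\-I_k\end{bmatrix},\quad
\hat Y=\begin{bmatrix}Y\\0\end{bmatrix}.
\end{equation}
Since $J^HJ=2I_k$, the matrix $\hat U$ is unitary. Multiplying out, we obtain the \emph{embedding}
\begin{equation}\label{eq:emb}
\hat A:=\hat U+\hat X\hat Y^H=\begin{bmatrix}A&UY\\0&0\end{bmatrix},
\end{equation}
which is upper Hessenberg whenever $A$ is.

\begin{definition}\label{def:lfr}
An \emph{$LFR$ form} of an $N\times N$ matrix $\hat A$ is a factorization
\[
\hat A=LFR,\qquad F=Q+TZ^H,\qquad Q=I_k\oplus\hat Q,\qquad T=\begin{bmatrix}T_k\\0\end{bmatrix},
\]
where $L^H$ and $R$ are unitary $k$-upper Hessenberg, $\hat Q$ is unitary upper Hessenberg,
$T_k$ is $k\times k$ upper triangular and $Z\in\mathbb C^{N\times k}$. The form is \emph{in chains}
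if $L^H$ and $R$ are each given as a product $H_k\cdots H_1$ and $Q$ as a chain $H_{k+1}$. It is
\emph{normalized} if
\begin{equation}\label{eq:norm}
(LT)(n+1:N,:)=-I_k\qquad\text{and}\qquad Z^H=L(n+1:N,:)\,Q .
\end{equation}
\end{definition}

The first condition says that $L(n+1:N,1:k)=-T_k^{-1}$; it is also assumed, tacitly, in
\cite[Theorem~3]{BDG}. Under this condition the last $k$ rows of $\hat A$ are
$\bigl(L(n+1:N,:)Q-Z^H\bigr)R$. Therefore \emph{the second condition says precisely that the last
$k$ rows of $\hat A$ vanish}. It also shows that $Z$ has orthonormal columns, so that
$\hat A=LQR+(LT)(R^HZ)^H$ is unitary plus rank $k$.

\begin{theorem}\label{th:structure}
Let $\hat A=LFR$ be a normalized form, let $A$ be the leading $n\times n$ block of $\hat A$, and
put $K=1/|\det T_k|$. Then:
\begin{enumerate}
\item $L$ is proper and $\hat A$ is upper Hessenberg.
\item For $1\le i\le n-1$,
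\begin{equation}\label{eq:sub}
\bar l_{i+1,i+k+1}\,a_{i+1,i}=q_{i+k+1,i+k}\,r_{i+k,i}.
\end{equation}
Hence $A$ is proper if and only if $\hat Q$ is proper and $r_{i+k,i}\ne0$ for $1\le i\le n-1$.
\item We have $\prod_{i=1}^n|l_{i,i+k}|=K$ and $\prod_{i=1}^n|r_{i+k,i}|=K|\det A|$. Hence $R$ is
proper if and only if $A$ is nonsingular. Moreover, for $1\le i\le n$,
\[
K\le\|T_k\|^{-1}\le|l_{i,i+k}|\le1,\qquad K|\det A|\le|r_{i+k,i}|\le1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ and $C$ be the corners of $L^H$ and $R$. They are upper triangular, with
$s_{ii}=\bar l_{i,i+k}$ and $c_{ii}=r_{i+k,i}$. The last $k$ rows of $\hat A$ vanish and the last $n$
rows of $F$ are $[\,0\;\;\hat Q\,]$. Taking corners in $L^H\hat A=FR$ therefore gives
\begin{equation}\label{eq:key}
SA=\hat QC .
\end{equation}
By Lemma~\ref{lem:gram}, applied to $LT$, the matrix $S$ is nonsingular. So $L$ is proper, and
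$A=S^{-1}\hat QC$ is a Hessenberg matrix multiplied by two upper triangular ones. This proves
part~1. Part~2 is the entry $(i+1,i)$ of \eqref{eq:key}. For part~3, Lemma~\ref{lem:gram} gives
$|\det S|=K$ and $1/|s_{ii}|\le\|S^{-1}\|=\|T_k\|\le1/K$, and \eqref{eq:key} gives
$|\det C|=K|\det A|$. The remaining bounds hold because the entries of a unitary matrix have
modulus at most one.
\end{proof}

\begin{theorem}\label{th:exist}
If $A$ is upper Hessenberg, its embedding \eqref{eq:emb} has a normalized $LFR$ form in chains
with $LT=\hat X$. It can be computed in $O(n^2k)$ operations.
\end{theorem}
\begin{proof}
Givens QR factorization of $\hat X$, column by column from the bottom up, gives $L^H\hat X=T$ with
$L^H=H_k\cdots H_1$. The unitary matrix $L^H\hat U=L^H\hat A-T\hat Y^H$ is $(k+1)$-upper Hessenberg,
because $T\hat Y^H$ vanishes below row $k$. Lemma~\ref{lem:elim} factors it as $QR$ with $Q=H_{k+1}$
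and $R=H_k\cdots H_1$. With $Z=R\hat Y$ we get $L(Q+TZ^H)R=\hat U+\hat X\hat Y^H=\hat A$. The form is
normalized, since $\hat X$ ends with $-I_k$ and $\hat A$ ends with $k$ zero rows. We have applied
$O(nk)$ cores at a cost of $O(n)$ each, and forming \eqref{eq:data} also costs $O(n^2k)$.
\end{proof}

In this form $T_k$ has the same singular values as $\hat X$, so $K=1/\prod_i\sigma_i(\hat X)$.

\begin{corollary}\label{cor:inv}
Let $P=\Pi\oplus\Omega$, where $\Pi$ and $\Omega$ are unitary of orders $n$ and $k$, and suppose
that $\Pi^HA\Pi$ is upper Hessenberg. Then $P^H\hat AP$ has a normalized $LFR$ form in chains, with
leading block $\Pi^HA\Pi$ and with the same values of $K$, $\|T_k\|$ and $|\det A|$.
\end{corollary}
\begin{proof}
$P^H\hat AP$ is the embedding built from $\Pi^HU\Pi$, $\Pi^HX\Omega$ and $\Pi^HY\Omega$, for which
$\hat X$ becomes $P^H\hat X\Omega$. Apply Theorem~\ref{th:exist}.
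\end{proof}

This covers QR steps with any number of shifts. Indeed, for a polynomial $p$ the matrix $p(\hat A)$
is block upper triangular with diagonal blocks $p(A)$ and $p(0)I_k$. Its unitary QR factor can thus
be taken block diagonal, with $\Pi$ the factor used in the QR step on $A$.

Formula \eqref{eq:emb}, Theorems~\ref{th:structure} and~\ref{th:exist}, and Corollary~\ref{cor:inv}
together contain Theorems 1--4 and Corollary~1 of \cite{BDG}.

\section{The Algorithm}\label{sec:alg}

\subsection{Initialization and bulge chasing}

We are given an $LFR$ form in chains and a shift $\mu$. Below, $P_i$ is a core of index $i$, and
$V_i$, $W_i$ are cores of index $i+k$. Each displayed relation is obtained from
Lemma~\ref{lem:pass}, and the primed factor then overwrites the old one.
\begin{enumerate}
\item Choose $P_1$ so that $(\hat A-\mu I)e_1$ is a multiple of $P_1e_1$. Compute
\[
L^HP_1=W_1L'^H,
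\]
and replace $Q$ by $W_1^HQ$ with one fusion.
\item For $i=1,\dots,n-1$, compute
\[
RP_i=V_iR'
\]
and replace $Z$ by $V_i^HZ$. If $i<n-1$, continue with
\[
QV_i=W_{i+1}Q',\qquad W_{i+1}^HL^H=L'^HP_{i+1}^H .
\]
If $i=n-1$, replace $Q$ by $QV_{n-1}$ with one fusion.
\end{enumerate}
Put $P=P_1\cdots P_{n-1}$, $V=V_1\cdots V_{n-1}$ and $W=W_1\cdots W_{n-1}$. Multiplying the relations
together, we find that the output is
\begin{equation}\label{eq:upd}
L^{(1)}=P^HLW,\qquad Q^{(1)}=W^HQV,\qquad R^{(1)}=V^HRP,\qquad Z^{(1)}=V^HZ .
\end{equation}
The indices of the cores show that $P=\Pi\oplus I_k$ and $WT=T$.

\begin{theorem}\label{th:step}
If the input is a normalized form of $\hat A$, then \eqref{eq:upd}, with $T$ unchanged, is a
normalized form in chains of $P^H\hat AP$, obtained in $O(nk)$ operations. If $A$ is proper, then
$\Pi^H(A-\mu I)$ is upper triangular, so that $A^{(1)}=\Pi^HA\Pi$ is the result of a QR step with
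shift $\mu$.
\end{theorem}
\begin{proof}
From \eqref{eq:upd} and $WT=T$ we get
\[
L^{(1)}\bigl(Q^{(1)}+TZ^{(1)H}\bigr)R^{(1)}=P^H\hat AP,\qquad L^{(1)}T=P^HLT .
\]
As $P=\Pi\oplus I_k$, the first matrix still ends with $k$ zero rows and the second with $-I_k$.
So the new form is normalized, and $A^{(1)}$ is upper Hessenberg by Theorem~\ref{th:structure}.

The last claim follows from the usual Krylov argument \cite{Watkins}. Write
$\mathcal K(M)=[e_1,Me_1,\dots,M^{n-1}e_1]$. Since $Pe_1=P_1e_1$, we have
$(A-\mu I)e_1=\beta\,\Pi e_1$ for some $\beta$, whence
$\Pi^H(A-\mu I)\mathcal K(A)=\beta\,\mathcal K(A^{(1)})$. Both Krylov matrices are upper triangular,
and $\mathcal K(A)$ is nonsingular when $A$ is proper. The operations are counted below.
\end{proof}

\subsection{Computational cost}

A form in chains occupies $O(nk)$ storage. A step uses $(2k+1)(n-1)-1$ turnovers, two fusions, and
$n-1$ updates of two rows of $Z$, for a total of $O(nk)$ operations. Any column of $\hat A$ can be
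formed from the factors in $O(nk)$ operations. This pays for $P_1$ and for a Wilkinson shift, and it
gives the final diagonal in $O(n^2k)$ operations. Under the customary assumption that $O(n)$ steps
suffice, all the eigenvalues cost $O(n^2k)$ operations.

\subsection{Deflation}

\begin{corollary}\label{cor:defl}
In a normalized form,
\[
|a_{i+1,i}|\le\|T_k\|\,|q_{i+k+1,i+k}|\le K^{-1}|q_{i+k+1,i+k}|,\qquad
K|\det A|\,|q_{i+k+1,i+k}|\le|a_{i+1,i}| .
\]
In particular, $|q_{i+k+1,i+k}|<\tau K$ implies $|a_{i+1,i}|<\tau$. If $A$ is nonsingular, then
along the iteration $a_{i+1,i}\to0$ if and only if $q_{i+k+1,i+k}\to0$.
\end{corollary}
\begin{proof}
Insert the bounds of Theorem~\ref{th:structure} in \eqref{eq:sub}. Neither $T_k$ nor $\det A$
changes during the iteration.
\end{proof}

When $q_{i+k+1,i+k}=0$, the core of index $i+k$ in $Q$ is diagonal and $A$ splits. To work on a
block $A(i_0:i_1,i_0:i_1)$ delimited in this way, run the chase for $i=i_0,\dots,i_1-1$. The two
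fusions remain possible, because a core crosses a diagonal unitary matrix $D$ by the rule
$GD=D(D^HGD)$.

\section{Backward error analysis}\label{sec:err}

We use the standard floating point model, without underflow or overflow. We assume that $nk\eps$
is below a small absolute constant, and all constants in $O(\cdot)$ are absolute. The only external
input is the error analysis of one rotation \cite[Sections 3.6 and 19.6]{Higham}. A core computed to
annihilate an entry is within $O(\eps)$ of an exactly unitary core, and applying it to a vector
causes an error of $O(\eps)$ times the norm of the two entries involved.

We identify each stored core with this unitary core. Thus $L$, $Q$ and $R$ are exactly unitary and
have their exact shapes. Two rows of a matrix $M$ have Frobenius norm at most $\sqrt2\|M\|$. So if
$r=O(nk)$ cores with product $E^H$ are applied to $M$, the computed result $\tilde M$ satisfies
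\begin{equation}\label{eq:rot}
\|E\tilde M-M\|_F=O(r\eps)\|M\| .
\end{equation}
This includes storing as zero, or as nonnegative, the entries that the cores are designed to make so.

In floating point, the elimination in Lemma~\ref{lem:elim} leaves a triangular factor $\Theta$,
which is discarded. The next lemma shows that this is harmless. It is a simple case of the
perturbation theory of the QR factorization \cite{Sun}.

\begin{lemma}\label{lem:near}
If $E$ and $M$ are unitary and $\Theta$ is upper triangular with nonnegative diagonal, then
$\|E-M\|\le4\|E\Theta-M\|_F$.
\end{lemma}
\begin{proof}
Put $D=E^HM$ and $\beta=\|\Theta-D\|_F$. If $\beta\ge1/2$, use $\|E-M\|\le2$. Otherwise
$\|\Theta^{-1}\|\le2$, and $\Theta^{-1}-D^H=\Theta^{-1}(D-\Theta)D^H$ gives
$\|\Theta-\Theta^{-H}\|_F\le3\beta$. Now $\Theta^{-H}$ is lower triangular, and
$|\theta-1|\le|\theta-1/\theta|$ for $\theta>0$. So $|\Theta-I|\le|\Theta-\Theta^{-H}|$ entrywise,
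and $\|D-I\|_F\le4\beta$.
\end{proof}

By \eqref{eq:rot} and Lemma~\ref{lem:near} in orders $2$ and $3$, a computed fusion or turnover
changes the product of the cores involved by $O(\eps)$.

\subsection{Backward stability of the representation}

The number $\eta$ below accounts for the errors already present in the data, such as those made in
forming \eqref{eq:data}. It too is assumed to be below a small absolute constant. Note that every
embedding satisfies $\|\hat A\|\ge\|UY\|=1$.

\begin{theorem}\label{th:init}
Let $\hat A$ be upper Hessenberg with $\|\hat A\|\ge1$. Let $\tilde U$ and $\tilde Y$ be within
Frobenius distance $\eta$ of a unitary matrix and of a matrix with orthonormal columns,
respectively, and let $\|\tilde U+\tilde X\tilde Y^H-\hat A\|_F\le\eta\|\hat A\|$. Apply the
construction of Theorem~\ref{th:exist} to $\tilde U,\tilde X,\tilde Y$ in floating point, setting
to zero the entries of $L^H\tilde U$ below the $(k+1)$st subdiagonal. Then, with
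$\delta=nk\eps+\eta$, the computed form satisfies $\|LFR-\hat A\|=O(\delta)\|\hat A\|$, and the
singular values of $Z$ are $1+O(\delta)$.
\end{theorem}
\begin{proof}
Write $\simeq$ for equality up to $O(\delta)\|\hat A\|$ in the Frobenius norm, and let $U_0$ be the
unitary matrix close to $\tilde U$. We have $\|\tilde X\|\le2\|\tilde X\tilde Y^H\|=O(\|\hat A\|)$.
By \eqref{eq:rot}, $LT\simeq\tilde X$, and the computed value $M$ of $L^H\tilde U$ satisfies
\[
M\simeq L^HU_0\simeq L^H\hat A-T\tilde Y^H .
\]
The matrix on the right is exactly $(k+1)$-upper Hessenberg, so these relations survive the
truncation of $M$. By \eqref{eq:rot} again, the elimination gives $QR\Theta\simeq M\simeq L^HU_0$.
Lemma~\ref{lem:near} now yields $\|LQR-U_0\|=O(\delta)\|\hat A\|$. Finally,
$\|Z-R\tilde Y\|_F=O(\delta)$, so $LTZ^HR\simeq\tilde X\tilde Y^H$. Add the last two estimates.
\end{proof}

\subsection{Backward stability of the implicit QR steps}

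\begin{theorem}\label{th:back}
Let $\hat A=LFR$ be a form in chains, not necessarily normalized, in which the singular values of
$Z$ lie in $[1/2,2]$. Let $\tilde A^{(1)}$ be the matrix defined by the factors computed in one step
of Section~\ref{sec:alg}. Then
\[
\tilde A^{(1)}=P^H(\hat A+\Delta)P,\qquad \|\Delta\|=O(nk\eps)\|\hat A\|,
\]
where $P=\Pi\oplus I_k$ is the unitary product of the computed cores $P_i$.
\end{theorem}
\begin{proof}
Let $V$ and $W$ also be the products of the computed cores. Unitary factors do not amplify errors,
so the errors of the individual fusions and turnovers add up, as in \cite[Theorem 5.1]{AMRVW2}.
Hence \eqref{eq:upd} holds with $L+E_L$, $Q+E_Q$, $R+E_R$ and $Z+E_Z$ on the right-hand sides, where
\[
\|E_L\|+\|E_R\|=O(nk\eps),\qquad \|E_Q\|+\|E_Z\|=O(n\eps).
\]
The relation $WT=T$ is exact, so $\hat A+\Delta=(L+E_L)(F+E_Q+TE_Z^H)(R+E_R)$. The outer factors are
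unitary, and therefore
\[
\|\Delta\|\le(\|E_L\|+\|E_R\|)\|F\|+\|E_Q\|+\|T\|\,\|E_Z\| .
\]
Here $\|F\|=\|\hat A\|\ge1$, because the last $n$ rows of $F$ are orthonormal, and
$\|T\|\le2\|TZ^H\|=2\|F-Q\|\le4\|\hat A\|$.
\end{proof}

Since $nk\le N^2/4$, this contains the bound $O(N^2\eps)\|\hat A\|$ of \cite[Theorem~6]{BDG}. A step
moves the singular values of $Z$ by $O(n\eps)$. Hence the initialization and $s\ge1$ steps have total
backward error $O(snk\eps+\eta)\|\hat A\|$, as long as $snk\eps+\eta$ is small. A deflation, which
replaces a core of $Q$ having off-diagonal entries of modulus $\sigma$ by the nearest diagonal core,
adds at most $2\sigma$.

\begin{remark}
As in \cite{BDG}, these estimates concern the matrix defined by the stored factors, with $Z$ updated
at every step. Rounded factors satisfy \eqref{eq:norm} only approximately, so this matrix need not be
exactly Hessenberg. We claim no separate bound on its entries below the subdiagonal.
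\end{remark}

\section{Conclusions}\label{sec:end}

A normalized $LFR$ form stores the Hessenberg--triangular pencil $(\hat QC,S)$, and the singular
values of $S$ are determined by those of $T_k$. The shape of the product, the properness of the
factors and the deflation criterion are all consequences of these two facts. The QR step changes the
factors only by unitary multiplications, which accounts for its backward error. Apart from keeping
the phases inside the cores, the algorithm is that of \cite{BDG}, where numerical experiments can be
found.

\end{document}
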